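# Conditioning possibilistic networks with auxiliary variables: one MPE is enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** A most plausible explanation (MPE) of a possibilistic network can be computed without conditioning. This paper proves a converse. Given a network with Boolean variables and rational degrees, evidence of positive possibility, and one MPE, we construct in polynomial time a normalised network with auxiliary variables that represents the whole posterior exactly. This holds for both min-based and product-based networks. Without auxiliary variables, superpolynomial size can be necessary. The two conditioning rules have different costs. If the network has $n$ entries other than 0 and 1, then $n$ such entries suffice after min-based conditioning, whereas the worst case after product-based conditioning is $\Theta(n\log n)$. Bayesian networks admit no corresponding exact polynomial-time construction with rational entries, even with an oracle in the polynomial hierarchy, unless that hierarchy collapses.

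## I. INTRODUCTION

A possibilistic network describes a possibility distribution through normalised local tables, combined by minimum or by product. Benferhat, Levray and Tabia [1], [2] studied MPE and maximum a posteriori (MAP) queries in these networks, whose decision problems are NP-complete. A key step of their analysis is that conditioning can be bypassed, because $\Pi(q\mid e)$ and $\Pi(q,e)$ have the same maximisers $q$.

This leaves conditioning itself unexamined. An agent who accepts the evidence $e$ may want to store its new beliefs in the same format as the old ones. *Is the posterior of a possibilistic network again a small possibilistic network, and what does it take to compute one?* Normalisation creates two obstacles. A table cannot reject an assignment of its parents, so it cannot simply impose a constraint. Nor can it contain the factor $1/\Pi(e)>1$ required by product-based conditioning.

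The closest methods that we know keep the set of variables fixed. They include evidence absorption by arc reversal in Bayesian networks [3] and the translations between possibilistic bases and networks [4]. Such methods can create very large tables. For propositional belief revision, Cadoli et al. [5] showed that new variables sometimes prevent a similar explosion, but formulas face neither obstacle above. We know of no earlier polynomial bound for possibilistic networks.

We allow auxiliary variables and consider Boolean networks with $\Pi(e)>0$. Let $N$ be the number of table entries, of which $n$ lie strictly between 0 and 1. We prove the following.

- For rational degrees, and under either rule, computing a posterior network is polynomial-time equivalent to finding one MPE (Corollary 1).
- Every product-based posterior has a network with $O(n\log n)$ entries other than 0 and 1, even for real degrees. This existence bound is optimal (Theorems 2 and 3).
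- Min-based posteriors have networks of size $O(N)$, while product-based posteriors can require size $\Omega(N\log N)$ (Theorems 3 and 4).
- An exact polynomial-time analogue for rational Bayesian networks would collapse the polynomial hierarchy PH, even if it used an oracle in PH (Theorem 5).

MPE is NP-complete in the min-based, product-based and Bayesian settings alike. Conditioning tells the three apart.

Section II fixes the notation. Section III defines the task and gives a general construction. Section IV treats product-based networks, and Section V compares them with min-based and Bayesian networks. Borrowed techniques are credited where they are used.

## II. BACKGROUND ON POSSIBILITY THEORY AND POSSIBILISTIC NETWORKS

Let $V$ be a finite set of Boolean variables. A *world* is an assignment of $V$. A possibility distribution $\pi$ maps worlds to $[0,1]$, and $\Pi(e)=\max_{\omega\models e}\pi(\omega)$. *Evidence* $e$ is an assignment of some of the variables. We always assume $\Pi(e)>0$.

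Both conditioning rules [6] give degree 0 to worlds that violate $e$. For $\omega\models e$ they give

$$
\pi(\omega\mid_* e)=\frac{\pi(\omega)}{\Pi(e)},\qquad
\pi(\omega\mid_m e)=\begin{cases}1&\text{if }\pi(\omega)=\Pi(e),\\ \pi(\omega)&\text{otherwise.}\end{cases}
$$

A *possibilistic network* $\mathcal{PN}$ is a directed acyclic graph on $V$ with a table $\pi(x\mid u)\in[0,1]$ for each variable, where $u$ ranges over the assignments of its parents. Tables are *normalised*: $\max_x\pi(x\mid u)=1$ for every $u$. A world selects one entry from each table. Its degree is the combination of these entries by $\otimes$, which is either the product or the minimum. An empty combination equals 1. We write $\pi(\cdot\mid e)$ for the conditioning that matches $\otimes$.

The *size* $N$ of a network is its number of entries. An entry is *uncertain* if it lies in $(0,1)$. We list the uncertain entries, with repetitions, as $r_1,\dots,r_n$. The vector $\sigma(\omega)\in\{0,1\}^n$ records which of them $\omega$ selects. In statements about running time, entries are fractions written in binary.

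An *explanation* is a world $\omega\models e$ with $\pi(\omega)>0$. An *MPE* is an explanation of degree $\Pi(e)$.

Circuits have gates with at most two inputs. All assignments of $d$ variables can be recognised together with $O(2^d)$ gates. Hence a circuit with $O(N)$ gates computes $\sigma(\omega)$ and tests whether $\omega$ is an explanation. Conversely, any gate can be used as a *deterministic* network variable, whose table gives degree 1 to the correct output and 0 to the other.

## III. CONDITIONING AS AN INFERENCE TASK

### A. Definition of the problem

**Definition 1.** A *posterior network* for $(\mathcal{PN},e)$ is a possibilistic network with the same operator $\otimes$, over $V$ and a set of auxiliary variables, whose distribution $\pi'$ satisfies

$$\max_h\pi'(\omega,h)=\pi(\omega\mid e)\quad\text{for every world }\omega.$$

Here $h$ ranges over the assignments of the auxiliary variables.

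A posterior network is normalised and carries no evidence.

**Example 1.** Let $A$ and $B$ be roots with $\pi(A=1)=1/2$ and $\pi(B=1)=1/3$. Let $C=A\vee B$ be deterministic, and let $e$ be $C=1$. The explanations have $(A,B)=(1,0),(0,1),(1,1)$. Their min-based posterior degrees are $1,1/3,1/3$. Their product-based posterior degrees are $1,2/3,1/3$. The degree $2/3$ is not a product of original entries.

### B. Two necessary ingredients

**Proposition 1.** *An MPE can be read from any posterior network in linear time.*

*Proof.* Visit the variables in topological order, and give each a value of degree 1 given its parents. The resulting assignment has degree 1. Its restriction $\omega$ to $V$ therefore has $\pi(\omega\mid e)=1$. Under either rule, this means that $\omega$ is an MPE. ∎

**Proposition 2.** *For every $k\ge2$, and under either rule, there are a network of size $O(k^2)$ and evidence for which every posterior network without auxiliary variables has size at least $2^k$.*

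*Proof.* Take roots $X_1,\dots,X_k$ with all degrees equal to 1. For each $i<j$, add the deterministic variable $\neg(X_i\wedge X_j)$ and observe it to be true. A world has posterior degree 1 if it satisfies the evidence and at most one root is true. All other worlds have degree 0.

Consider a posterior network on the same variables. Let $X_j$ be the last of $X_1,\dots,X_k$ in a topological order, and suppose that some other $X_i$ is not a parent of $X_j$. Let $\omega_i$ and $\omega_j$ be the explanations in which $X_i$ and $X_j$, respectively, are true. Both select only entries equal to 1.

Let $\omega$ be $\omega_i$ with $X_j$ changed to true. Before $X_j$, it selects the same entries as $\omega_i$. At $X_j$, it selects the same entry as $\omega_j$. By normalisation, its initial segment up to $X_j$ extends to a world of degree 1. In that world $X_i=X_j=1$, a contradiction. So $X_j$ has at least $k-1$ parents. ∎

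### C. From a list of factors to a network

A normalised network cannot reject a wrong guess, but it can replace the guess by a fixed correct answer. This is a standard device for generating the members of an NP language [7]. It suits possibility theory because an MPE already has posterior degree 1, and redirecting guesses to it cannot change that degree.

**Definition 2.** A *factor scheme* for $(\mathcal{PN},e)$ consists of numbers $g_1,\dots,g_s\in(0,1]$ and a circuit $F(x,y)$, where $x$ is a world and $y\in\{0,1\}^s$, such that:

1. for every explanation $x$, some $y$ has $F(x,y)=1$;
2. if $F(x,y)=1$, then $x$ is an explanation and $\bigotimes_{j:y_j=1}g_j=\pi(x\mid e)$.

**Lemma 1.** *From an MPE $\omega^*$ and a factor scheme with $s$ factors and $t$ gates, one can build a posterior network of size $O(|V|+s+t)$. Its variables are Boolean and have at most two parents. Its uncertain entries are the factors smaller than 1.*

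*Proof.* The network has four kinds of variables:

- for each $X\in V$, a root $X'$ whose two values have degree 1;
- for each $j$, a root $Y_j$ with degree 1 at 0 and degree $g_j$ at 1;
- the gates of $F$, applied to these roots, with output $O$;
- each $X\in V$, made deterministic: it equals $X'$ if $O=1$, and its value in $\omega^*$ otherwise.

All tables are normalised. The assignments of positive degree correspond to the values $(x,y)$ of the roots. Such an assignment has degree $\bigotimes_{j:y_j=1}g_j$. Its restriction to $V$ is $x$ if $F(x,y)=1$, and $\omega^*$ otherwise.

A world $\omega\ne\omega^*$ thus arises exactly from the accepted pairs $(\omega,y)$. By Definition 2, its marginal degree is $\pi(\omega\mid e)$. The pair $(\omega^*,0)$ has degree 1 and produces $\omega^*$ whether or not it is accepted. So $\omega^*$ has marginal degree 1, as required. ∎

## IV. CONDITIONING PRODUCT-BASED POSSIBILISTIC NETWORKS

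Lemma 1 leaves an arithmetic problem. There may be exponentially many quotients $\pi(\omega)/\Pi(e)$. Each must be the exact product of a sublist of one short list, and no member of that list may exceed 1.

### A. A polynomial-time construction

For degrees $2^{-\alpha}$ with integer $\alpha$, the format used in the MaxSAT reduction of [1], one can subtract exponents and write the result in binary. General rationals have no common base. We use approximate repeated squaring instead, arranged so that every rounding error is itself an admissible factor.

For $S\subseteq\{1,\dots,n\}$, write $r(S)=\prod_{i\in S}r_i$.

**Lemma 2.** *Given rationals $r_1,\dots,r_n\in(0,1)$ and $P=r(S^*)$ for some set $S^*$, one can compute in polynomial time a list of rationals in $(0,1]$ such that $r(S)/P$ is the product of a sublist whenever $r(S)\le P$.*

*Proof.* Let $L\ge2$ be the least integer such that the product of all numerators and denominators of the $r_i$ is at most $2^L$. Then $n\le L$, and $r(S)\ge2^{-L}$ for every $S$. Each $r(S)/P$ has denominator at most $2^L$, so

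$$r(S)<P\ \Longrightarrow\ r(S)/P\le1-2^{-L}.\tag{1}$$

*Step 1: repeated squaring.* Put $\beta_0=1-2^{-3L}$. While $\beta_k>2^{-L}$, let $\beta_{k+1}$ be $\beta_k^2$ rounded up to a multiple of $2^{-10L}$, and put $\gamma_k=\beta_k^2/\beta_{k+1}$. Since $\beta_{k+1}>2^{-2L}$, we have

$$\beta_k^2=\beta_{k+1}\gamma_k,\qquad 1-2^{-8L}\le\gamma_k\le1.\tag{2}$$

In particular $\gamma_k\ge\sqrt{\beta_0}$, so $\beta_{k+1}/\sqrt{\beta_0}\le(\beta_k/\sqrt{\beta_0})^2$. By induction,

$$\beta_k\le\beta_0^{\,2^{k-1}}\le\exp(-2^{k-1-3L}).$$

Thus every $\beta_k$ is smaller than 1, and the process stops at an index $K\le4L$ with $\beta_K\le2^{-L}$.

*Step 2: expansions.* Put $r_0=\beta_K/P$. Each of $r_0,\dots,r_n$ lies in $[\beta_K,1]$. Starting from $r_i$, for $k=K,\dots,0$, divide the current number by $\beta_k$ if it is at most $\beta_k$. If the number lies in $(\beta_k^2,1]$ before step $k$, then it lies in $(\beta_k,1]$ afterwards. The hypothesis holds for $k=K$, and it propagates because $\beta_k\ge\beta_{k-1}^2$. We obtain

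$$r_i=\rho_i\prod_{k\in I_i}\beta_k,\qquad I_i\subseteq\{0,\dots,K\},\quad\beta_0<\rho_i\le1.\tag{3}$$

Let $M=(n+1)(K+1)$. The list consists of $\rho_0,\dots,\rho_n$ and of $M$ copies of each $\beta_k$ and each $\gamma_k$. Every member has $O(L^2)$ bits, and the list is computed in polynomial time.

*Step 3: carrying.* If $r(S)=P$, take the empty sublist. Suppose that $r(S)<P$. By (3), the number

$$r_0\,r(S)=\beta_K\,r(S)/P$$

is the product of the $\rho_i$ with $i\in S\cup\{0\}$ and of at most $M$ factors $\beta_k$. As long as some $\beta_k$ with $k<K$ occurs twice, replace two copies by $\beta_{k+1}\gamma_k$. Each replacement lowers the number of $\beta$-factors by one. So there are at most $M$ replacements, and the final factors form a sublist.

If this sublist contains $\beta_K$, deleting one copy gives the required product. Suppose that it does not. Its $\beta$-factors then have distinct indices below $K$, so their product is at least

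$$\beta_0\prod_{k<K}\beta_k=\beta_K\prod_{k<K}\gamma_k,$$

where the equality comes from multiplying the identities in (2). Since $n+1\le2^L$ and $M+K\le2^{6L}$, it follows that

$$\frac{r(S)}P\ \ge\ \beta_0^{\,n+1}(1-2^{-8L})^{M+K}\ \ge\ 1-2\cdot2^{-2L}\ >\ 1-2^{-L}.$$

This contradicts (1). ∎

**Theorem 1.** *Given a product-based network with rational entries, evidence $e$ and one MPE, a posterior network with rational entries can be computed in deterministic polynomial time.*

*Proof.* The MPE $\omega^*$ gives $P=\Pi(e)$ as a product of uncertain entries. Let $g_1,\dots,g_s$ be the list of Lemma 2. Let $F(x,y)$ test whether $x$ is an explanation and whether $P\prod_{j:y_j=1}g_j=\pi(x)$. This is exact arithmetic on integers of polynomial length, so $F$ can be built in polynomial time. By Lemma 2 we have a factor scheme, and Lemma 1 applies. ∎

### B. A posterior network with few uncertain entries

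We now ask how many numerical parameters the posterior needs, regardless of the time taken to find them.

The proof below adapts an argument of Kane, Lovett and Moran [8, Section 3]. They turn a signed relation among consecutive differences of sorted vectors into a nonnegative combination, in order to infer one sign within a sample. We combine this with the greedy choice of vectors having distinct subset sums (see [9]). One pass then factors all posterior degrees.

**Theorem 2.** *Let $\mathcal{PN}$ be a product-based network with real entries, of size $N$, with $n\ge1$ uncertain entries. For every evidence $e$, there is a posterior network with at most $4n\log_2(2n)$ uncertain entries and size $O(N+n^2\log(2n))$. Each of its uncertain entries is the ratio of the degrees of two explanations.*

*Proof.* Go through the explanations in order of non-increasing degree, and mark some of them. The first one, an MPE $\omega_0$, is marked. Suppose that $\omega_0,\dots,\omega_j$ have been marked so far, and put

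$$f_i=\sigma(\omega_i)-\sigma(\omega_{i-1})\in\{-1,0,1\}^n\qquad(1\le i\le j).$$

The next explanation $\omega$ is marked, as $\omega_{j+1}$, unless

$$\sigma(\omega)-\sigma(\omega_j)=\sum_{i\le j}\varepsilon_if_i\quad\text{for some }\varepsilon_i\in\{-1,0,1\}.\tag{4}$$

Let $f_1,\dots,f_p$ be the final list of differences.

*The list is short.* Its $2^p$ subset sums are distinct. Otherwise there would be a nontrivial relation with coefficients in $\{-1,0,1\}$. Solving it for its last vector $f_i$ would show that $\omega_i$ satisfied (4), and so was not marked.

Each coordinate of a subset sum takes at most $p+1$ values. Hence $2^p\le(p+1)^n$. This inequality fails at $p_0=2n\log_2(2n)$, because $p_0+1<4n^2$. Since $p/\log_2(p+1)$ is increasing, $p<p_0$.

*The list generates every explanation.* We have $\sigma(\omega_j)-\sigma(\omega_0)=f_1+\dots+f_j$. Adding this identity to (4) shows that every explanation, marked or not, satisfies

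$$\sigma(\omega)-\sigma(\omega_0)=\sum_{i\le p}a_if_i\quad\text{for some }a_i\in\{0,1,2\}.\tag{5}$$

Put $g_i=\pi(\omega_i)/\pi(\omega_{i-1})$. The order of the pass ensures that $g_i\in(0,1]$. Every explanation has $\pi(\omega)=\prod_l r_l^{\sigma(\omega)_l}$, so (5) implies $\pi(\omega\mid e)=\prod_i g_i^{a_i}$.

*The scheme.* Take two copies of each $g_i$, with selection bits $y_i$ and $y_i'$. The circuit tests whether its input world is an explanation and whether (5) holds with $a_i=y_i+y_i'$. Each coordinate of (5) compares a signed sum of at most $2p+1$ bits with a constant. This takes $O(p+1)$ gates, using a tree of binary adders. The circuit therefore has $O(N+np)$ gates, and Lemma 1 completes the proof. ∎

**Example 2.** In Example 1, the vectors $\sigma$ are visited in the order $(1,0),(0,1),(1,1)$. All three are marked. We get $f_1=(-1,1)$ and $f_2=(1,0)$, with $g_1=2/3$ and $g_2=1/2$. The posterior degrees are $1$, $g_1$ and $g_1g_2$.

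### C. The logarithmic factor is necessary

Subset sums of $s$ positive numbers occupy only $O(s)$ binary orders of magnitude. Signed sums of $n$ numbers can occupy $\Theta(n\log n)$ of them. The upper bound is due to Goemans and its tightness to Goldmann, as reported in [10].

We need to obtain this effect as differences from the *optimum* in a network of *linear size*. We use characters of the Boolean cube, in the tradition of Lindström [11] and Håstad [12]. Summing them over subspaces makes all the relevant differences nonnegative.

**Theorem 3.** *For every $m\ge1$, there are a product-based network of size $O(2^m)$ and evidence for which every posterior network has at least $m2^m/6$ uncertain entries. The original network has $2^{m+1}$ uncertain entries, all of them integer powers of $1/2$.*

*Proof.* Put $k=2^m$, and identify subsets of $\{1,\dots,m\}$ with vectors of $\mathbb F_2^m$. List the nonempty subsets as $C_1,\dots,C_{k-1}$ by non-decreasing cardinality. Define

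$$\lambda_\emptyset=0,\qquad\lambda_{C_j}=(4k)^j,\qquad w_U=\sum_C(-1)^{|C\cap U|}\lambda_C.$$

Fix an integer $R>\max_U|w_U|$.

*The network.* There are $2m$ roots with all degrees equal to 1. They encode two subsets $A$ and $B$, which define the subspace

$$H(A,B)=\{U:\ |A\cap U|\text{ is even and }B\cap U=\emptyset\}.$$

For each $U$, three deterministic variables record the parity of $|A\cap U|$, whether $B$ meets $U$, and the indicator $T_U$ of $U\in H(A,B)$. The first two are constant for $U=\emptyset$. Otherwise each is obtained by one gate from a root and from the corresponding variable for $U\setminus\{\max U\}$.

Each $T_U$ has a child $E_U$ with

$$\pi(E_U=0\mid T_U)=1,\qquad\pi(E_U=1\mid T_U)=2^{-R-w_UT_U}.$$

The evidence sets every $E_U$ to 1. The network has size $O(k)$ and $2k$ uncertain entries.

*The posterior degrees.* There is one explanation for each pair $(A,B)$. Write $H=H(A,B)$. The degree of this explanation is $2^{-kR-W(A,B)}$, where

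$$W(A,B)=\sum_{U\in H}w_U=|H|\sum_{C\in H^\perp}\lambda_C.$$

The last equality holds because $\sum_{U\in H}(-1)^{|C\cap U|}$ equals $|H|$ for $C\in H^\perp$ and 0 otherwise. Thus $W\ge0$, and $W(\emptyset,\emptyset)=0$. The posterior degree of $(A,B)$ is therefore $2^{-W(A,B)}$.

The space $H^\perp$ is spanned by $A$ and the singletons of $B$. Suppose that $B\subsetneq A$. Then $H^\perp$ has dimension $|B|+1$, contains $A$, and consists of subsets of $A$. The proper subsets of $A$ precede it in the list, so their $\lambda$-values sum to at most $\lambda_A/3$. Hence

$$v\le W(A,B)\le\tfrac43v,\qquad\text{where }v=2^{m-|B|-1}\lambda_A.\tag{6}$$

For $A=C_j$ we have $\log_2v=(m+2)j+m-|B|-1$. Different pairs $(A,|B|)$ thus give different powers of 2. The set $\mathcal V$ of these powers has $\sum_A|A|=mk/2$ elements.

*The count.* Let a posterior network have uncertain entries $2^{-c_1},\dots,2^{-c_s}$, with all $c_i>0$. The maximum in Definition 1 is attained, so each $W(A,B)$ is a subset sum of the $c_i$. By (6), every $v\in\mathcal V$ satisfies

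$$\sum_{i:\ c_i\le4v/3}\frac{c_i}{v}\ \ge\ 1.$$

Sum these inequalities over $\mathcal V$. For a fixed $i$, the largest term is at most $4/3$, and each further term is at most half the preceding one. So $i$ contributes at most $8/3$. It follows that $s\ge\frac38\cdot\frac{mk}2\ge mk/6$. ∎

Adding isolated roots extends the example to intermediate values of $n$. Theorems 2 and 3 therefore give the worst-case order $\Theta(n\log n)$. The lower bound holds however many auxiliary variables and 0/1 entries are used.

## V. COMPARISON WITH MIN-BASED AND BAYESIAN NETWORKS

### A. Min-based possibilistic networks

**Theorem 4.** *For every min-based network of size $N$ and every evidence $e$, there is a posterior network of size $O(N)$ whose uncertain entries form a sublist of the original ones. For rational entries, it can be computed in polynomial time from one MPE.*

*Proof.* An MPE gives $P=\Pi(e)$. Take as factors the entries $r_i<P$. The circuit accepts $(x,y)$ if $x$ is an explanation and $y$ indicates exactly the factors selected by $x$. It has $O(N)$ gates, and every explanation has an accepted $y$.

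Consider an accepted pair. If $\pi(x)=P$, no factor is selected, and the empty minimum is 1. If $\pi(x)<P$, the smallest selected factor is $\pi(x)$. In both cases we obtain $\pi(x\mid_m e)$, so Lemma 1 applies. ∎

**Corollary 1.** *For min-based and for product-based networks with rational entries, computing a posterior network and computing one MPE are polynomial-time equivalent. In particular, a posterior network can be computed in polynomial time with an NP oracle.*

*Proof.* The equivalence follows from Proposition 1 and Theorems 1 and 4. Every joint degree is a multiple of $1/D$, where $D$ is the product of the denominators of the entries. Testing whether a partial assignment extends to a world of at least a given degree is in NP. Binary search therefore finds $\Pi(e)$, and fixing the variables one at a time finds an MPE. ∎

### B. Bayesian networks

For Bayesian networks, auxiliary variables are summed out, and an MPE is a most probable world satisfying the evidence. Lemma 1 fails here, because redirected guesses add to the probability of the MPE. The next theorem shows that other constructions are unlikely to succeed. The last step of its proof is the enumerative counting method of Cai and Hemachandra [13], which we write out in the oracle form that we need.

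**Theorem 5.** *Consider deterministic polynomial-time algorithms that receive a Bayesian network with rational entries, evidence of positive probability and one MPE. They output a Bayesian network with rational entries, possibly with auxiliary variables.*

1. *If the marginal of the output is always within total variation distance $1/4$ of the posterior, then $\mathrm{NP}=\mathrm{RP}$.*
2. *If it always equals the posterior, then $\mathrm{PH}=\mathrm P^{\#\mathrm P}$ and PH collapses. This holds even if the algorithm uses an oracle in PH.*

*Proof.* Let $G$ be a circuit with $t\ge1$ inputs that accepts $Z$ of their assignments, and let $1\le r\le2^{t+1}$. Build a Bayesian network with $t+2$ fair root bits, read as an integer $u$. Add deterministic gates whose output is true exactly when

$$\big(u<2^t\text{ and }G(u)=1\big)\quad\text{or}\quad2^t\le u<2^t+r.$$

Observe this output to be true. The posterior is uniform on $Z+r$ worlds, and $u=2^t$ gives an MPE.

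*Part 1.* Take $r=1$. If $Z\ge1$, the inputs accepted by $G$ have posterior probability at least $1/2$. They thus have probability at least $1/4$ in the output network. Sampling that network in topological order, to polynomial precision, finds one with probability at least $1/5$. The sample can be checked, so circuit satisfiability is in RP.

*Part 2: a short list containing $Z$.* Let $D(r)$ be the product of the denominators in the output network. Then $D(r)\le2^\ell$, where $\ell$ is polynomial in the size of $G$. Every probability in that network is an integer multiple of $1/D(r)$. One of them is $1/(Z+r)$, so $Z+r$ divides $D(r)$. Hence $Z$ belongs to

$$\mathcal C=\{z\in\{0,\dots,2^t\}:\ z+r\text{ divides }D(r)\text{ for all }1\le r\le2^{t+1}\}.$$

Take $z\in\mathcal C$ and a prime $q\in(2^t,2^{t+1}]$. Then $r=q-z$ is in the allowed range, and $q$ divides $D(r)$. The map $(z,q)\mapsto(r,q)$ is injective. Each $D(r)$ has at most $\ell$ prime factors, so there are at most $2^{t+1}\ell$ such pairs. By Chebyshev's estimate, the interval contains $\Omega(2^t/t)$ primes. Therefore $|\mathcal C|=O(t\ell)$.

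Membership in $\mathcal C$ is in PH. Prefix search thus lists $\mathcal C$ in polynomial time with a fixed oracle $\mathcal O\in\mathrm{PH}$.

*Part 2: from lists to exact counts.* Let $\varphi$ be a 3CNF formula of length $\mu$, with $d$ variables and $c$ clauses. Multiplying the usual polynomials of its clauses gives an integer polynomial $\Phi$ of degree at most $3c$ that agrees with $\varphi$ on $\{0,1\}^d$. We choose integers $a_1,\dots,a_d\in[0,2^\mu]$ in turn. Given the first $i-1$ of them, put

$$f_i(T)=\sum_{x\in\{0,1\}^{d-i}}\Phi(a_1,\dots,a_{i-1},T,x).$$

For a suitable $b$ polynomial in $\mu$, all coefficients of $f_i$ have absolute value below $2^{b-1}$. So $f_i$ can be decoded from $f_i(2^b)$. Let $\Lambda$ be an integer of polynomial length that bounds the absolute value of every summand at $T=2^b$. A circuit of polynomial size accepts the pairs $(x,u)$ with

$$0\le u<\Phi(a_1,\dots,a_{i-1},2^b,x)+\Lambda.$$

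There are $f_i(2^b)+2^{d-i}\Lambda$ such pairs. The listing procedure therefore yields at most $h$ polynomials of degree at most $3c$, one of which is $f_i$. The bound $h$ is polynomial in $\mu$ and independent of $i$.

Choose $a_i\in[0,3ch^2]$ at which the distinct candidates take distinct values. This is possible because two of them agree at no more than $3c$ points. We have $3ch^2\le2^\mu$ except for finitely many formulas, which are handled directly.

After $d$ rounds, evaluate $f_d(a_d)=\Phi(a_1,\dots,a_d)$. This identifies $f_d$ in its list. The identities $f_{i-1}(a_{i-1})=f_i(0)+f_i(1)$ then identify $f_{d-1},\dots,f_1$. Finally, $\varphi$ has $f_1(0)+f_1(1)$ models.

Thus $\mathrm P^{\#\mathrm P}\subseteq\mathrm P^{\mathcal O}$. Toda's theorem [14] states that $\mathrm{PH}\subseteq\mathrm P^{\#\mathrm P}$. Hence $\mathrm{PH}=\mathrm P^{\#\mathrm P}=\mathrm P^{\mathcal O}$, which lies in a finite level of the hierarchy. ∎

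## VI. CONCLUSIONS

With auxiliary variables, possibilistic networks are closed under conditioning at polynomial cost. For rational degrees, finding one MPE is the only hard step. The min-based rule needs no new degrees, while the product-based rule raises the number of uncertain entries from $n$ to $\Theta(n\log n)$ in the worst case. These results concern representation, and they do not imply that later queries become easier.

Two questions remain open. The worst-case *total* size of a product-based posterior network lies between $\Omega(N\log N)$ and $O(N^2\log N)$. We also do not know whether the $O(n\log n)$ uncertain entries of Theorem 2 can be found in polynomial time from one MPE.
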